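# Short Proofs of the Bounds on Kullback-Leibler Divergence Between Multivariate Gaussian Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kullback-Leibler (KL) divergence is not a metric, but between Gaussian distributions it has two metric-like properties, both independent of the dimension. Zhang *et al.* found the supremum of the reverse divergence when the forward divergence is bounded, and proved a relaxed triangle inequality. Xiao *et al.* later made the second result sharp. The existing proofs solve a series of optimization problems involving the Lambert $W$ function. We prove both results, in sharp form and with their equality cases, from one integral formula for $x-1-\log x$. A classical embedding first absorbs the means into the covariance matrices. The supremum then follows by comparing two sums term by term, and the triangle inequality follows from the same comparison and the Cauchy-Schwarz inequality.

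**Index Terms:** Kullback-Leibler divergence, multivariate Gaussian distribution, approximate symmetry, relaxed triangle inequality

## 1 Introduction

The KL divergence $KL(p\|q)=\int p\log(p/q)$ is a standard way to compare two probability densities. It is non-negative and vanishes only when the distributions agree. However, it lacks the other two properties of a distance, symmetry and the triangle inequality.

Throughout, $\mathcal N_i=\mathcal N(\mu_i,\Sigma_i)$ is an $n$-dimensional Gaussian with positive definite covariance. For these distributions the divergence is explicit [10]:

$$
2KL(\mathcal N_i\|\mathcal N_j)=\operatorname{Tr}(\Sigma_j^{-1}\Sigma_i)+(\mu_i-\mu_j)^\top\Sigma_j^{-1}(\mu_i-\mu_j)-n-\log\frac{|\Sigma_i|}{|\Sigma_j|}.\tag{1}
$$

Zhang, Liu, Chen, Wang and Li [1] posed three problems about it.

1. How large can $KL(\mathcal N_2\|\mathcal N_1)$ be if $KL(\mathcal N_1\|\mathcal N_2)\le\varepsilon$?
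2. How small can it be if $KL(\mathcal N_1\|\mathcal N_2)\ge M$?
3. How large can $KL(\mathcal N_1\|\mathcal N_3)$ be if $KL(\mathcal N_1\|\mathcal N_2)\le\varepsilon_1$ and $KL(\mathcal N_2\|\mathcal N_3)\le\varepsilon_2$?

They solved the first two and gave an upper bound for the third. Xiao *et al.* [2] solved the third exactly and shortened a key lemma of [1]. Both papers divide the allowed divergence between the mean and the covariance, divide the covariance part among the eigenvalues, and optimize over these divisions. We show that none of this optimization is needed.

**Contributions.** We reprove both main results of [1], its Theorems 1 and 4, together with their consequences. Our theorem numbers match those of [1].

1. We obtain the supremum of the reverse divergence from a one-line comparison (Theorem 1). The infimum follows from it (Theorem 3).
2. We obtain the relaxed triangle inequality, in the sharp form of [2], from the same comparison and one use of Cauchy-Schwarz (Theorem 4).
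3. We derive the expansions for small divergences (Theorems 2 and 5) and correct one coefficient in [1].

The bounds are due to [1], [2], and the tools are classical. Our contribution is the proofs, which use no result from either paper.

Section 2 prepares two lemmas. Section 3 treats the first two problems and Section 4 the third. Section 5 gives an application, Section 6 compares the proofs and credits the tools, and Section 7 concludes.

## 2 Lemmas and Notations

Let $h(x)=x-1-\log x$ for $x>0$. This function decreases strictly from $+\infty$ to $0$ on $(0,1]$ and increases strictly to $+\infty$ on $[1,\infty)$.

**Definition 1.** For $t\ge0$, let $w_1(t)\le1\le w_2(t)$ be the solutions of $h(x)=t$.

Thus

$$
h(x)\le t\iff w_1(t)\le x\le w_2(t).\tag{2}
$$

The equation $h(x)=t$ says $xe^{-x}=e^{-(1+t)}$. In terms of the real branches of the Lambert $W$ function [8], we therefore have $w_1(t)=-W_0(-e^{-(1+t)})$ and $w_2(t)=-W_{-1}(-e^{-(1+t)})$. These formulas serve only to match our statements with those of [1].

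All the calculus behind the sharp bounds is in the following lemma.

**Lemma 1.** *There are positive smooth functions $q$ and $r$ on $(0,\infty)$, with $q$ strictly increasing and $r$ strictly decreasing, such that*

$$
(x-1)^2=q(x)h(x),\qquad h(1/x)=r(x)h(x).
$$

*Proof.* The substitution $s=1-t+tx$ gives

$$
h(x)=\int_1^x\frac{s-1}{s}\,ds=(x-1)^2\int_0^1\frac{t}{1-t+tx}\,dt .
$$

Define $1/q(x)$ to be the last integral. For $0<t<1$ its integrand is strictly decreasing in $x$, while $x$ times the integrand is strictly increasing and less than $1$. So $q$ is strictly increasing, and $r(x)=q(x)/x-1$ is positive and strictly decreasing. Finally, $h(1/x)=(x-1)^2/x-h(x)=r(x)h(x)$. $\square$

For a square matrix $X$ with positive determinant, put

$$
H(X)=\operatorname{Tr}(X-I)-\log|X|.
$$

If $X$ is symmetric positive definite with eigenvalues $\lambda_k$, then $H(X)=\sum_k h(\lambda_k)$. We write $\|X\|=\sqrt{\operatorname{Tr}(XX^\top)}$ for the Frobenius norm.

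To remove the means we use the embedding of Calvo and Oller [3]. Choose an $n\times n$ matrix $B_i$ with $B_iB_i^\top=\Sigma_i$, and define the positive definite $(n+1)\times(n+1)$ matrix

$$
G_i=\begin{pmatrix}\Sigma_i+\mu_i\mu_i^\top&\mu_i\\ \mu_i^\top&1\end{pmatrix}=L_iL_i^\top,
\qquad\text{where}\quad
L_i=\begin{pmatrix}B_i&\mu_i\\0&1\end{pmatrix}.
$$

Part (a) of the next lemma is known [4]. Part (b) is needed only for the equality cases.

**Lemma 2.**

*(a) $2KL(\mathcal N_i\|\mathcal N_j)=H(G_j^{-1}G_i)$.*

*(b) If $G_i=I+(x-1)uu^\top$ with $u$ a unit vector and $x\ne1$, then $u=(v,0)$ for a unit vector $v\in\mathbb R^n$, and $\mathcal N_i=\mathcal N(0,I+(x-1)vv^\top)$.*

*Proof.* (a) We have $|G_i|=|\Sigma_i|$ and

$$
\begin{aligned}
\operatorname{Tr}(G_j^{-1}G_i)=\|L_j^{-1}L_i\|^2
&=\left\|\begin{pmatrix}B_j^{-1}B_i&B_j^{-1}(\mu_i-\mu_j)\\0&1\end{pmatrix}\right\|^2\\
&=\operatorname{Tr}(\Sigma_j^{-1}\Sigma_i)+(\mu_i-\mu_j)^\top\Sigma_j^{-1}(\mu_i-\mu_j)+1 .
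\end{aligned}
$$

Now compare with (1).

(b) The last diagonal entry of $G_i$ is $1$, so $u_{n+1}=0$. The other blocks then give $\mu_i$ and $\Sigma_i$. $\square$

**Normalization.** Applying the map $z\mapsto B_2^{-1}(z-\mu_2)$ to all the Gaussians leaves (1) unchanged. In the proofs of Theorems 1 and 4 we may therefore assume that $\mathcal N_2=\mathcal N(0,I)$, with $B_2=I$ and $G_2=I$.

**The extremal family.** For a unit vector $v\in\mathbb R^n$ and $x>0$, let

$$
\mathcal S_v(x)=\mathcal N\big(\mu_2,\;B_2(I+(x-1)vv^\top)B_2^\top\big).
$$

This is $\mathcal N_2$ rescaled in one direction. We have $\mathcal N_1=\mathcal S_v(x)$ for some $v$ exactly when $\mu_1=\mu_2$ and $B_2^{-1}\Sigma_1(B_2^{-1})^\top$ has eigenvalues $x,1,\dots,1$. That matrix is similar to $\Sigma_2^{-1}\Sigma_1$. From the definition and (1),

$$
\mathcal S_v(1)=\mathcal N_2,\qquad 2KL(\mathcal S_v(x)\|\mathcal S_v(y))=h(x/y).\tag{3}
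$$

## 3 Bounds of Forward and Reverse KL Divergence Between Gaussians

### 3.1 Supremum of Reverse KL Divergence

**Theorem 1.** *Let $\varepsilon\ge0$ and $a=w_1(2\varepsilon)=-W_0(-e^{-(1+2\varepsilon)})$. If $KL(\mathcal N_1\|\mathcal N_2)\le\varepsilon$, then*

$$
KL(\mathcal N_2\|\mathcal N_1)\le\frac12h(1/a)=\frac12\Big(\frac1a-\log\frac1a-1\Big).
$$

*The bound is attained exactly when $\mu_1=\mu_2$ and $\Sigma_2^{-1}\Sigma_1$ has eigenvalues $a,1,\dots,1$.*

**Overview of proof.** After the embedding, both divergences are sums over the same eigenvalues. The hypothesis keeps every eigenvalue at least $a$, so each reverse term is at most $r(a)$ times the corresponding forward term.

*Proof.* Normalize so that $G_2=I$, and let $\lambda_1,\dots,\lambda_{n+1}$ be the eigenvalues of $G_1$. By Lemma 2(a), $\sum_kh(\lambda_k)\le2\varepsilon=h(a)$. The terms are non-negative, so (2) gives $\lambda_k\ge a$ for all $k$. By Lemmas 2(a) and 1,

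$$
2KL(\mathcal N_2\|\mathcal N_1)=\sum_kh(1/\lambda_k)=\sum_kr(\lambda_k)h(\lambda_k)\le r(a)\sum_kh(\lambda_k)\le r(a)h(a)=h(1/a).\tag{4}
$$

This proves the bound.

If $\varepsilon=0$, then $G_1=I$ and the equality statement is trivial. If $\varepsilon>0$, equality in (4) forces every $\lambda_k$ to be $1$ or $a$, and $\sum_kh(\lambda_k)=h(a)$. So exactly one eigenvalue equals $a$, and Lemma 2(b) gives $\mathcal N_1=\mathcal S_v(a)$. Conversely, by (3) this choice has forward divergence $\varepsilon$ and attains the bound. $\square$

**Theorem 2.** *As $\varepsilon\to0$, the supremum in Theorem 1 equals $\varepsilon+\frac43\varepsilon^{3/2}+O(\varepsilon^2)$.*

*Proof.* Both roots $w=w_j(2\varepsilon)$ tend to $1$ and satisfy $(w-1)^2=2\varepsilon q(w)$. Since $q$ is smooth and $q(1)=2$,

$$
|w_j(2\varepsilon)-1|=2\sqrt\varepsilon+O(\varepsilon)\qquad(j=1,2).\tag{5}
$$

Hence $s=-\log a=2\sqrt\varepsilon+O(\varepsilon)$. The supremum exceeds $\varepsilon$ by

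$$
\tfrac12\big(h(e^s)-h(e^{-s})\big)=\sinh s-s=\tfrac16s^3+O(s^5)=\tfrac43\varepsilon^{3/2}+O(\varepsilon^2).\qquad\square
$$

**Remark 1.** Two details differ from [1].

1. The expansion there has the coefficient $2$ in place of $\frac43$. It remains valid as an upper bound, by Theorem 2, but it is not the expansion of the supremum.
2. The equality condition there also mentions $B_1^{-1}\Sigma_2(B_1^{-1})^\top$. For that matrix the exceptional eigenvalue must be read as the reciprocal, both here and in Theorem 3.

### 3.2 Infimum of Reverse KL Divergence

As in the second proof given in [1], the infimum is a consequence of the supremum.

**Theorem 3.** *Let $M>0$ and $b=w_2(2M)=-W_{-1}(-e^{-(1+2M)})$. If $KL(\mathcal N_1\|\mathcal N_2)\ge M$, then*

$$
KL(\mathcal N_2\|\mathcal N_1)\ge\frac12h(1/b).
$$

*The bound is attained exactly when $\mu_1=\mu_2$ and $\Sigma_2^{-1}\Sigma_1$ has eigenvalues $b,1,\dots,1$.*

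*Proof.* Suppose that $KL(\mathcal N_2\|\mathcal N_1)\le\frac12h(1/b)$. Theorem 1, with the Gaussians exchanged and $a=1/b$, gives $KL(\mathcal N_1\|\mathcal N_2)\le\frac12h(b)=M$. We are thus in its equality case: $\mu_1=\mu_2$ and $\Sigma_1^{-1}\Sigma_2$ has eigenvalues $1/b,1,\dots,1$. That is, $\mathcal N_1=\mathcal S_v(b)$ for some $v$.

So all other admissible pairs satisfy the bound strictly. By (3), the pairs with $\mathcal N_1=\mathcal S_v(b)$ have forward divergence $M$ and attain it. $\square$

## 4 Relaxed Triangle Inequality

We prove the sharp statement of [2]. Remark 2 deduces the inequality of [1] from it.

**Theorem 4.** *Let $\varepsilon_1,\varepsilon_2\ge0$, $a=w_2(2\varepsilon_1)$ and $c=w_2(2\varepsilon_2)$. If $KL(\mathcal N_1\|\mathcal N_2)\le\varepsilon_1$ and $KL(\mathcal N_2\|\mathcal N_3)\le\varepsilon_2$, then*

$$
KL(\mathcal N_1\|\mathcal N_3)\le\varepsilon_1+\varepsilon_2+\frac12(a-1)(c-1)=\frac12h(ac).\tag{6}
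$$

*For every $\mathcal N_2$ and every unit vector $v$, the bound is attained by $\mathcal N_1=\mathcal S_v(a)$ and $\mathcal N_3=\mathcal S_v(1/c)$. If $\varepsilon_1,\varepsilon_2>0$, there are no other equality cases.*

**Overview of proof.** After the embedding, the amount by which the ordinary triangle inequality fails is an inner product of two matrices. Each matrix is controlled by just one of the two hypotheses. It is therefore enough to bound their norms separately, and the comparison used in (4) does this.

**Lemma 3.** *Let $A$ be symmetric positive definite and let $a\ge1$. If $H(A)\le h(a)$, then $\|A-I\|\le a-1$. If $a>1$ and $\|A-I\|=a-1$, then $A=I+(a-1)uu^\top$ for a unit vector $u$.*

*Proof.* Every eigenvalue $\lambda_k$ of $A$ satisfies $h(\lambda_k)\le h(a)$, so $\lambda_k\le a$ by (2). By Lemma 1,

$$
\|A-I\|^2=\sum_k(\lambda_k-1)^2=\sum_kq(\lambda_k)h(\lambda_k)\le q(a)\sum_kh(\lambda_k)\le q(a)h(a)=(a-1)^2 .
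$$

As in (4), equality with $a>1$ forces one eigenvalue to be $a$ and the others to be $1$. $\square$

*Proof of Theorem 4.* Normalize so that $G_2=I$, and put $A=G_1$ and $C=G_3^{-1}$. By Lemma 2(a),

$$
H(A)\le2\varepsilon_1=h(a),\qquad H(C)\le2\varepsilon_2=h(c),\qquad 2KL(\mathcal N_1\|\mathcal N_3)=H(CA).
$$

We have $|CA|=|C||A|$ and $CA-I=(A-I)+(C-I)+(C-I)(A-I)$. These identities, the Cauchy-Schwarz inequality and Lemma 3 give, in turn,

$$
\begin{aligned}
H(CA)&=H(A)+H(C)+\operatorname{Tr}\big((C-I)(A-I)\big)\\
&\le2\varepsilon_1+2\varepsilon_2+\|A-I\|\,\|C-I\|\\
&\le2\varepsilon_1+2\varepsilon_2+(a-1)(c-1).
\end{aligned}\tag{7}
$$

The last expression equals $h(ac)$, by the $1\times1$ case of the first line. This proves (6). By (3), the stated triples satisfy the hypotheses and attain the bound.

Suppose now that equality holds and $\varepsilon_1,\varepsilon_2>0$. Then both norms in (7) are maximal and Cauchy-Schwarz is tight. So $A=I+(a-1)uu^\top$ by Lemma 3, and $C-I$ is the positive multiple of $A-I$ with norm $c-1$, namely $(c-1)uu^\top$. Hence $G_3=I+(1/c-1)uu^\top$. Lemma 2(b) gives $\mathcal N_1=\mathcal S_v(a)$ and $\mathcal N_3=\mathcal S_v(1/c)$ with the same $v$. $\square$

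**Theorem 5.** *As $\varepsilon_1,\varepsilon_2\to0$, the supremum in Theorem 4 equals*

$$
\varepsilon_1+\varepsilon_2+2\sqrt{\varepsilon_1\varepsilon_2}+O\big((\varepsilon_1+\varepsilon_2)^{3/2}\big).
$$

*Proof.* Substitute (5) into (6). $\square$

**Remark 2.** Theorem 4 of [1] is a strict inequality whose right-hand side is that of (6) plus

$$
\frac c2\left(\sqrt{2\varepsilon_1}+\sqrt{\frac{2\varepsilon_2}{w_1(2\varepsilon_2)}}\right)^2 .
$$

This term is positive whenever $\varepsilon_1+\varepsilon_2>0$, so (6) implies that theorem, including its strictness. When $\varepsilon_1=\varepsilon_2=0$, both sides vanish and the sign in [1] must be read as $\le$. Likewise, Theorem 5 implies the bound $3\varepsilon_1+3\varepsilon_2+2\sqrt{\varepsilon_1\varepsilon_2}+o(\varepsilon_1)+o(\varepsilon_2)$ of [1].

## 5 Applications

In safe reinforcement learning, the relaxed triangle inequality has been used to control a Gaussian policy over consecutive updates [9]. The product form of (6) gives the sharp bound for any number of updates.

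**Corollary 1.** *Suppose that $KL(\mathcal N_i\|\mathcal N_{i+1})\le\varepsilon_i$ for $1\le i\le m$, and let $a_i=w_2(2\varepsilon_i)$. Then*

$$
KL(\mathcal N_1\|\mathcal N_{m+1})\le\frac12h(a_1\cdots a_m),
$$

*and the bound is attained in every dimension.*

*Proof.* Since $w_2(h(x))=x$ for $x\ge1$, the bound follows from (6) by induction on $m$. By (3), it is attained by the chain $\mathcal S_v(x_1),\dots,\mathcal S_v(x_{m+1})$ built on any base Gaussian, where $x_i=a_i\cdots a_m$ and $x_{m+1}=1$. $\square$

Equivalently, the function $\log w_2\big(2KL(\cdot\|\cdot)\big)$ satisfies the ordinary triangle inequality on Gaussians.

## 6 Related Work

The only earlier proofs of these theorems that we know of are in [1] and [2].

For Theorem 1, Zhang *et al.* [1] show by a convexity argument involving $w_1$ that the covariance part of the divergence should be concentrated on one eigenvalue. They then bound the mean term and optimize the division between mean and covariance. The single comparison (4) replaces both stages. For Theorem 4, they use a trace inequality for ordered eigenvalues and then merge the eigenvalues two at a time. The merging step, their Lemma 7, is proved by an infinite sequence of coordinate ascent steps.

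Xiao *et al.* [2] give a shorter proof of the merging step by excluding interior critical points. They bound the mean term separately, using Cauchy-Schwarz on the mean vectors. It then remains to maximize a two-variable function built from $w_2$ over a rectangle. They do so by ruling out the interior, examining the four edges and comparing two corners. In our proof, Lemma 2 removes the mean term and with it the maximization over the rectangle. Lemma 3 and (7) replace the ordering and merging of eigenvalues.

Each of our tools has appeared elsewhere.

- The matrices $G_i$ were introduced by Calvo and Oller [3] to study the Fisher-Rao distance. Nielsen [4] records that this embedding preserves KL divergence.
- The integral in Lemma 1 is the usual Taylor remainder of the logarithm.
- Comparing two divergences through the ratio of their generating functions is an established method. Sason and Verdú [6] apply it to forward and reverse KL divergence when the likelihood ratio is bounded away from $0$ and $\infty$. Distinct Gaussians never satisfy that condition, and we apply the method to eigenvalues instead.
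- The inequality in Lemma 3 is equivalent to $H(A)\ge h(1+\|A-I\|)$. This is the case $-\log\det$ of the standard lower bound for self-concordant functions [5, Section 4.1].
- The first line of (7) is the three-point identity for Bregman divergences [7].

## 7 Conclusion

We have given short, self-contained proofs of the approximate symmetry and the sharp relaxed triangle inequality for KL divergence between Gaussians. Once the means are absorbed into one extra dimension, the first property comes from the monotonicity of $h(1/x)/h(x)$, and the second from that of $(x-1)^2/h(x)$. The bounds do not depend on the dimension because a term-by-term comparison does not depend on the number of terms.
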